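# A Short Proof of the Sharp Recovery Condition for the Block Multiple Measurement Vectors Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Shi, Wang and Luo proved that, when the block restricted isometry constant of $\Phi$ satisfies $\delta_{K+1}<1/\sqrt{K+1}$, the block multiple measurement vectors (BMMV) algorithm recovers every block $K$-joint sparse matrix $X$ from the noiseless observations $Y=\Phi X$ in $K$ iterations. This paper gives a short, self-contained proof of their theorem. Its central step is one triangle inequality followed by the Cauchy–Schwarz inequality in $\mathbb{R}^2$. It needs no auxiliary parameter, difference-of-squares identity or projected sensing matrix. We also rederive the known sharpness of the constant from a single reflection.

**INDEX TERMS** Block joint sparsity, block restricted isometry property, BMMV algorithm, orthogonal matching pursuit.

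## I. INTRODUCTION

Multiband signal reconstruction [1] and direction of arrival estimation [2] are among the problems that ask for a sparse matrix $X\in\mathbb{R}^{N\times P}$ to be found from

$$Y=\Phi X, \tag{1}$$

where the sensing matrix $\Phi\in\mathbb{R}^{M\times N}$ and the observations $Y\in\mathbb{R}^{M\times P}$ are given.

The nonzero rows of $X$ often come in groups. Let $N=Ld$, and divide $X$ into consecutive blocks $X[1],\dots,X[L]$ of $d$ rows each. Divide $\Phi$ likewise into blocks $\Phi[1],\dots,\Phi[L]$ of $d$ columns each. The block support of $X$ is $\operatorname{supp}(X)=\{i:X[i]\ne0\}$, and $X$ is *block $K$-joint sparse* if $|\operatorname{supp}(X)|\le K$.

Recovery conditions are commonly stated through the restricted isometry property (RIP) [3] or its block version [4]. The block restricted isometry constant $\delta_K$ of $\Phi$ is the least $\delta\ge0$ such that

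$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2 \tag{2}$$

whenever $x\in\mathbb{R}^N$ has at most $K$ nonzero blocks.

The BMMV algorithm [5] is given as Algorithm 1, with each estimate padded by zero blocks to size $N\times P$. For $d=P=1$ it is orthogonal matching pursuit (OMP) [6].

**Algorithm 1** BMMV [5]

Input: $Y$, $\Phi$ and an integer $K\ge1$.

Start from $\Lambda_0=\emptyset$, $X^0=0$ and $R^0=Y$. For $k=1,\dots,K$:

1. Choose $\lambda^k\in\arg\max_{1\le i\le L}\|\Phi[i]^TR^{k-1}\|_F$.
2. Set $\Lambda_k=\Lambda_{k-1}\cup\{\lambda^k\}$.
3. Let $X^k$ minimize $\|Y-\Phi W\|_F$ over all $W$ with $\operatorname{supp}(W)\subseteq\Lambda_k$.
4. Set $R^k=Y-\Phi X^k$.

Output: $X^K$.

For OMP, Davenport and Wakin [7] showed that $\delta_{K+1}<1/(3\sqrt K)$ guarantees recovery in $K$ iterations. The bound was raised to $1/(\sqrt K+1)$ in [8], [9], and Mo [10] reached the sharp value $1/\sqrt{K+1}$. Mo's result was extended to noisy measurements in [11] and to block sparse vectors in [12]. For BMMV, the bound $1/(\sqrt K+1)$ is due to [5], and the sharp bound is due to Shi, Wang and Luo [13].

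The simplest earlier proof of the sharp bound that we know is Mo's, which treats $d=P=1$. It first bounds the largest correct correlation from below in terms of $\|\Phi x\|_2^2$. It then expresses the gap between this bound and an incorrect correlation as a multiple of

$$\|\Phi(x+te_j)\|_2^2-\|\Phi(t^2x-te_j)\|_2^2,\qquad t=\pm\frac{\sqrt{K+1}-1}{\sqrt K},$$

where $\|x\|_2=1$ and $e_j$ is a coordinate vector. The RIP is applied to both terms, and algebraic identities for $t$ give the conclusion. The proof in [13] carries this computation over to matrices, using also an RIP estimate for projected submatrices. Li and Wen [14], in an analysis related to [15], use another difference of squares, whose free parameter is optimized afterwards.

We show that these constructions can be dropped, for all $d$ and $P$. If $Z$ is the current estimation error, the RIP says that $\Phi^T\Phi Z$ is close to $Z$ on the true support together with any one further block. A wrong selection would force it to be far from $Z$ on such a set. Inequality (6) below makes this comparison.

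The ingredients are familiar. The correlation vector is compared with the signal, entry by entry, in [7]. Treating each residual as the measurement of a new sparse signal is standard [9], [10]. The closest technique we know is in Foucart's analysis of hard thresholding pursuit [16], where two disjoint pieces of $\Phi^T\Phi z-z$ are estimated together at the cost of a factor $\sqrt2$. Our observation is that this step, taken with weights $\sqrt K$ and $1$, gives the sharp condition for BMMV directly.

Section II proves two standard facts. Section III proves the recovery theorem and its sharpness, and Section IV concludes.

*Notations:* We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $I$ for an identity matrix and $\otimes$ for the Kronecker product. For $S\subseteq\{1,\dots,L\}$, the matrix $\Phi[S]$ consists of the column blocks of $\Phi$ indexed by $S$. For $Z\in\mathbb{R}^{N\times P}$, the matrix $Z[S]$ consists of the row blocks indexed by $S$, so that $\|Z[S]\|_F^2=\sum_{i\in S}\|Z[i]\|_F^2$.

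## II. SOME USEFUL LEMMAS

Both lemmas are well-known consequences of definition (2). Their proofs are included so that nothing below depends on an outside result.

*Lemma 1:* Let $Z\in\mathbb{R}^{N\times P}$ and $E=\Phi^T\Phi Z-Z$. If $\operatorname{supp}(Z)\subseteq S$ and $|S|\le K+1$, then

$$\|E[S]\|_F\le\delta_{K+1}\|Z\|_F. \tag{3}$$

*Proof:* We have $E[S]=(\Phi[S]^T\Phi[S]-I)Z[S]$. By (2), the symmetric matrix in parentheses has all its eigenvalues in $[-\delta_{K+1},\delta_{K+1}]$. It therefore multiplies the length of each column of $Z[S]$ by at most $\delta_{K+1}$. □

*Lemma 2:* If $\delta_{K+1}<1$ and $Z\neq0$ is block $K$-joint sparse, then $\Phi^T\Phi Z\ne0$.

*Proof:* Otherwise $E=-Z$, and (3) with $S=\operatorname{supp}(Z)$ gives $\delta_{K+1}\ge1$. □

## III. MAIN RESULTS

We first prove recovery under the condition

$$\delta_{K+1}<\frac1{\sqrt{K+1}}, \tag{4}$$

and then show that the constant cannot be increased. The next lemma is the central step.

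*Lemma 3:* Assume (4). Let $Z\in\mathbb{R}^{N\times P}$ be nonzero, with $\operatorname{supp}(Z)\subseteq\Lambda$ and $|\Lambda|\le K$. Then $G=\Phi^T\Phi Z$ satisfies

$$\|G[j]\|_F<\max_{i\in\Lambda}\|G[i]\|_F\qquad\text{for every }j\notin\Lambda. \tag{5}$$

*Proof:* Suppose that (5) fails for some $j\notin\Lambda$. Then $\|G[\Lambda]\|_F\le\sqrt K\,\|G[j]\|_F$. Put $E=G-Z$. Since $Z[j]=0$, we have $G[j]=E[j]$, and so

$$
\begin{aligned}
\|Z\|_F&=\|G[\Lambda]-E[\Lambda]\|_F\\
&\overset{(a)}{\le}\sqrt K\,\|E[j]\|_F+\|E[\Lambda]\|_F\\
&\overset{(b)}{\le}\sqrt{K+1}\,\|E[\Lambda\cup\{j\}]\|_F\\
&\overset{(c)}{\le}\sqrt{K+1}\,\delta_{K+1}\|Z\|_F.
\end{aligned}\tag{6}
$$

Here (a) is the triangle inequality, (b) is the Cauchy–Schwarz inequality $\sqrt K\,u+v\le\sqrt{K+1}\sqrt{u^2+v^2}$, and (c) is Lemma 1. As $Z\ne0$, this contradicts (4). □

*Remark 1:* Bounding $\|E[j]\|_F$ and $\|E[\Lambda]\|_F$ separately by $\delta_{K+1}\|Z\|_F$ after step (a) gives the older condition $\delta_{K+1}<1/(\sqrt K+1)$ of [5], [8], [9]. The whole improvement comes from treating them as disjoint parts of one matrix, to which (3) is applied once.

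We can now prove the theorem of Shi, Wang and Luo.

*Theorem 1 ([13, Theorem 1]):* If $\Phi$ satisfies (4), then for every block $K$-joint sparse $X$, Algorithm 1 with input $Y=\Phi X$ returns $X^K=X$, however ties are broken.

*Proof:* Let $\Lambda=\operatorname{supp}(X)$. We show by induction that, for $0\le k\le|\Lambda|$, the set $\Lambda_k$ consists of $k$ elements of $\Lambda$. This is clear for $k=0$.

Suppose it holds for some $k<|\Lambda|$. Then $Z=X-X^k$ is supported in $\Lambda$, and it is nonzero because it agrees with $X$ on $\Lambda\setminus\Lambda_k$. The next iteration selects a block of largest norm in

$$G=\Phi^TR^k=\Phi^T\Phi Z.$$

By Lemma 3, $\lambda^{k+1}\in\Lambda$. The normal equations of step 3 give $G[i]=0$ for $i\in\Lambda_k$, while $G\neq0$ by Lemma 2. Hence $\lambda^{k+1}\notin\Lambda_k$, which completes the induction.

It follows that $\Lambda=\Lambda_{|\Lambda|}\subseteq\Lambda_K$, whatever is selected in any remaining iterations. Thus $X$ is feasible for the last least-squares problem and has zero residual, so $\Phi(X-X^K)=0$. The matrix $X-X^K$ is supported in $\Lambda_K$, which has at most $K$ elements. Lemma 2 now gives $X^K=X$. □

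We turn to sharpness, which is independent of the proof above. The case $\delta=1/\sqrt{K+1}$ of the next theorem is [13, Theorem 2]. Examples for vectors appear in [10], [12], [17]. Building the example from a reflection lets us read off its restricted isometry constant.

*Theorem 2:* Let $d,K,P$ be positive integers, and let $1/\sqrt{K+1}\le\delta<1$. There are a square matrix $\Phi$ of order $d(K+1)$ with $\delta_{K+1}=\delta$ and a block $K$-joint sparse $X\in\mathbb{R}^{d(K+1)\times P}$ such that Algorithm 1 fails to recover $X$ from $\Phi X$ for some way of breaking ties. If $\delta>1/\sqrt{K+1}$, it fails however ties are broken.

*Proof:* Let $a=\sqrt{(1-\delta^2)/K}$. Then $0<a\le\delta$, and $a<\delta$ when $\delta>1/\sqrt{K+1}$. Consider the distinct unit vectors

$$g=(a,\dots,a,\delta)^T,\qquad e=(0,\dots,0,1)^T$$

in $\mathbb{R}^{K+1}$. Let $H$ be the reflection in the hyperplane orthogonal to $g-e$. Then $H^T=H$, $H^2=I$ and $Hg=e$, so $I+\delta H$ is positive definite and

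$$x:=(I-\delta H)g=(a,\dots,a,0)^T.$$

Choose $B\in\mathbb{R}^{d\times P}$ with $\|B\|_F=1$, and set

$$\Phi=(I+\delta H)^{1/2}\otimes I_d,\qquad X=x\otimes B.$$

The matrix $\Phi^T\Phi-I=\delta H\otimes I_d$ is $\delta$ times a symmetric orthogonal matrix. Since there are only $K+1$ blocks, $\delta_{K+1}=\delta$. Moreover, $\operatorname{supp}(X)=\{1,\dots,K\}$ and

$$\Phi^T\Phi X=\big((I+\delta H)(I-\delta H)g\big)\otimes B=(1-\delta^2)\,g\otimes B.$$

The first $K$ blocks of this matrix have norm $(1-\delta^2)a$, and the last has norm $(1-\delta^2)\delta$. So the first iteration may select the index $K+1$, and must do so if $a<\delta$. The remaining $K-1$ iterations cannot select all $K$ indices of $\operatorname{supp}(X)$, and therefore $X^K\ne X$. □

## IV. CONCLUSION

We have given an elementary proof that, under $\delta_{K+1}<1/\sqrt{K+1}$, BMMV recovers every block $K$-joint sparse matrix from noiseless observations in $K$ iterations. The argument is the same for every block length and every number of measurement vectors, so it also covers OMP and block OMP. It explains the sharp constant as well: $\sqrt{K+1}$ is the length of the vector $(\sqrt K,1)$ of weights in (6).
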